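\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,noend]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=black,citecolor=blue]{hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\w}{\vec{w}}
\newcommand{\ws}{\vec{w}^*}
\newcommand{\wb}{\bar{\vec{w}}}
\newcommand{\x}{\vec{x}}
\newcommand{\z}{\vec{z}}
\newcommand{\e}{\vec{e}}
\newcommand{\W}{\vec{W}}
\DeclareMathOperator{\sgn}{sgn}

\title{The Strategic Perceptron with Unknown Weighted $\ell_1$ Costs:\\
A Factor of $d$ Is Necessary and Sufficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

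\begin{document}
\maketitle

\begin{abstract}
The \emph{Strategic Perceptron} of Ahmadi, Beyhaghi, Blum, and Naggita learns a linear classifier online from agents who manipulate their features. With $\ell_2$ costs, it loses only a logarithmic factor when the cost is unknown. Its authors left open the case of unknown weighted $\ell_1$ costs, where each feature has its own hidden price. We show that here the loss is a full factor of the dimension. For data in $\mathbb{R}^d$ with radius $R$ and margin $\gamma$, the optimal mistake bound of a deterministic learner that uses linear classifiers is $\Theta(dR^2/\gamma^2)$ whenever $C(\log d\log\log d)^{3/2}\le R/\gamma\le\sqrt d$. With known costs, $O(R^2/\gamma^2)$ mistakes suffice. The lower bound holds even if every cost is known up to a factor of two, and a simple Perceptron-style algorithm matches it. The exponent $3/2$ is also optimal: when $R/\gamma=o((\log d/\log\log d)^{3/2})$, a second algorithm makes only $d^{o(1)}$ mistakes.
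\end{abstract}

\section{Introduction}

In \emph{strategic classification}, the people being classified see the decision rule and alter their features in order to pass it~\cite{HMPW}. Consider a lender who scores applicants by savings, reported income, and number of open accounts. Each of these can be inflated at its own price, and an applicant who falls a little short will inflate the one that buys the most score per unit of effort. The lender rarely knows the prices. So when an approved applicant defaults, the lender cannot tell which entry of the application was inflated.

Ahmadi, Beyhaghi, Blum, and Naggita~\cite{ABBN} introduced a mistake-bound model for this situation. The true feature vectors lie in a ball of radius $R$ in $\mathbb{R}^d$ and are linearly separable with margin $\gamma$. We write $\kappa=R/\gamma$. Without manipulation, the Perceptron algorithm makes at most $\kappa^2$ mistakes. With manipulation it can cycle forever, and the repair in \cite{ABBN} is to undo the manipulation of each wrongly accepted agent before updating. This requires knowing the direction in which the agent moved. Under $\ell_2$ costs that direction is the normal of the classifier, whatever the price, and \cite{ABBN} obtains $O(\kappa^2\log\kappa)$ mistakes when the price is unknown. Under weighted $\ell_1$ costs the direction depends on the prices. For unknown prices, \cite{ABBN} covers a single, known, manipulable feature, and poses the general case as its first open problem.

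We ask how good a solution to this problem can be. As in \cite{ABBN}, the learner is deterministic and publishes linear classifiers, and all agents share one cost function. Let $M(d,\kappa)$ be the best mistake bound that such a learner can guarantee.

\paragraph{Our Techniques and Results.}
One might expect $M(d,\kappa)$ to be close to $\kappa^2$. We will see that it suffices to know the identity of one feature, which is $\log d$ bits of information. Our main result is that these bits can be hidden so well that the learner must try a constant fraction of the $d$ candidates, and pay for a complete run of the Perceptron algorithm on each.

The construction places candidate separators, each with its own costs, at the leaves of a binary tree. A learner who hedges among several candidates publishes a mixture of them. We arrange that the agents in each candidate then manipulate a feature that this candidate values more, on average, than the mixture does. The excess lets an adversary produce a mistake that is consistent with every candidate. Keeping the excess positive for \emph{all} mixtures takes about $\log d$ features of steadily increasing weight per candidate. The norm of such a vector is about $(\log d)^{3/2}$ times the increment, which explains our condition on $\kappa$. We then show that this condition is inherent, through an algorithm that can be delayed only by a long sequence of features of increasing weight.

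The contributions are as follows.
\begin{itemize}
\item[-] We give an algorithm for arbitrary unknown weighted $\ell_1$ costs with at most $11d\kappa^2$ mistakes. It uses $O(d)$ arithmetic operations per round and does not need to know $\gamma$. See Theorem~\ref{thm:upper}.
\item[-] We prove that $M(d,\kappa)=\Omega\big(\min\{d,\,2^{\Omega(\kappa^{2/3}/\log\kappa)}\}\cdot\min\{d,\kappa^2\}\big)$. Hence that algorithm is optimal up to a constant factor for $C(\log d\log\log d)^{3/2}\le\kappa\le\sqrt d$. At the low end of this range, known costs allow $\operatorname{polylog}(d)$ mistakes and unknown costs force $\Omega(d)$. See Theorem~\ref{thm:lower} and Corollary~\ref{cor:tight}.
\item[-] We prove that $M(d,\kappa)\le 2^{O(\kappa^{2/3}\log\kappa)}\log d$. So the exponents $2/3$ and $3/2$ above cannot be improved. See Theorem~\ref{thm:large}.
\end{itemize}

\paragraph{Related Work.}
Online learning of linear classifiers from strategic agents was first studied, in terms of regret, by Dong et al.~\cite{DRSWW} and Chen et al.~\cite{CLP}. The closest work to ours is \cite{ABBN}, from which we take the model and the idea of updating with surrogate points. Shen et al.~\cite{SHGK} extend its algorithm to other norms and improve its bounds for separators that have an offset or nonnegative weights. They assume that the cost function is known. Balcan and Beyhaghi~\cite{BB} give an active, noise-tolerant version for $\ell_2$ costs. Rosenfeld and Rosenfeld~\cite{RR} consider unknown costs when only one classifier can be deployed. We know of no earlier lower bound for the model of \cite{ABBN} that exceeds the non-strategic one.

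Stronger lower bounds are known in abstract models. For manipulation graphs of degree $\Delta$, Ahmadi, Blum, and Yang~\cite{ABY} force $\Omega(\Delta)$ mistakes. Later work determines the optimal bound, up to a logarithmic factor, as $\Delta$ times the Littlestone dimension in the worst case, and also treats unknown graphs~\cite{CMMS,AYZ}. Hutton et al.~\cite{HMS} extend that lower bound to randomized learners. Shao et al.~\cite{SBM} prove bounds linear in the size of the hypothesis class when agents have private manipulation radii. These constructions choose the graph or metric together with the hypothesis class. In our problem both are prescribed, and the problem is easy once the costs are known. We share with \cite{ABY} the plan of making the learner rule out candidates one at a time. Guessing where a rejected positive agent should have moved is an idea used in \cite{CMMS}; our first algorithm makes one such guess for all rounds. Our second algorithm uses the weighted majority argument~\cite{LW} and a sampling step in the style of Maurey's empirical method.

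\paragraph{Organization of the Paper.}
Section~\ref{sec:model} gives the model and a small example of the difficulty. Section~\ref{sec:upper} presents the first algorithm, and Section~\ref{sec:lower} proves the matching lower bound. Section~\ref{sec:large} treats very large margins. Section~\ref{sec:conclusion} lists what remains open.

\section{Model and Preliminaries}\label{sec:model}

Section~\ref{sec:def} defines the model, Section~\ref{sec:known} recalls the case of known costs, and Section~\ref{sec:example} shows how unknown costs can make a mistake uninformative.

\subsection{Model}\label{sec:def}
We write $|\cdot|$ for the $\ell_2$ norm and $\e_1,\dots,\e_d$ for the coordinate vectors. Each agent has true features $\z\in\mathbb{R}^d$ with $|\z|\le R$ and a label $y\in\{+1,-1\}$. There is an unknown unit vector $\ws$ such that $y\,\ws\cdot\z\ge\gamma$ for all agents. As in the weighted $\ell_1$ setting of \cite{ABBN}, the entries of $\ws$ are nonnegative. We assume $d\ge2$ and $\kappa=R/\gamma\ge2$.

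The agents share unknown \emph{budgets} $\alpha_1,\dots,\alpha_d\in[0,R]$. Moving from $\z$ to $\x$ costs $\sum_i|x_i-z_i|/\alpha_i$, and a feature with $\alpha_i=0$ cannot be changed. In each round the learner publishes a classifier $(\w,\tau)$, which accepts $\x$ if $\w\cdot\x\ge\tau$. An agent arrives and moves to a cheapest accepted point if this costs at most $1$; otherwise it stays. The learner sees the final position $\x$ and the label $y$.

To describe the move explicitly, let
\[
H(\w)=\max_i\alpha_i|w_i|,\qquad I(\w)=\{i:\alpha_i|w_i|=H(\w)\}.
\]
A \emph{best move} is a convex combination $\vec v$ of the vectors $\alpha_i\sgn(w_i)\e_i$, $i\in I(\w)$. It satisfies $\w\cdot\vec v=H(\w)$. For some best move $\vec v$, the agent reports
\[
\x=\begin{cases}
\z+\dfrac{\tau-\w\cdot\z}{H(\w)}\,\vec v,&\text{if }\tau-H(\w)\le\w\cdot\z<\tau;\\[1ex]
\z,&\text{otherwise.}
\end{cases}
\]
Our upper bounds allow each agent to choose any best move. Our lower bound holds under every rule that selects $\vec v$ as a function of the classifier and the budgets, even if the learner knows the rule.

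We define $M(d,\kappa)$ as the least worst-case number of mistakes of a deterministic learner that knows $d$, $R$, and $\gamma$. By scaling, it depends on $R$ and $\gamma$ only through $\kappa$.

The \emph{gain} of feature $i$ is $g_i=\alpha_iw_i^*$. It is the most that manipulating this feature can add to an agent's score under $\ws$. The formula for $\x$ gives the following.

\begin{observation}[what a mistake reveals]\label{obs:mistake}
Always $|\x|\le2R$. If a positive agent is rejected, then $\x=\z$ and $\w\cdot(\x+\alpha_i\e_i)<\tau$ for every $i$. If a negative agent is accepted, then
\[
\ws\cdot\x\le-\gamma+\max\{g_i: i\in I(\w),\ w_i>0\},
\]
where the maximum of the empty set is $0$.
\end{observation}

\subsection{Known Costs and the Perceptron Argument}\label{sec:known}
We use the classical argument~\cite{Nov} in the following form. Start from $\theta=0$ and perform $n$ updates $\theta\leftarrow\theta+\xi$, each satisfying $\theta\cdot\xi\le0$, $\theta^*\cdot\xi\ge\gamma$, and $|\xi|\le K$. Then $n\gamma\le\theta^*\cdot\theta\le|\theta^*|K\sqrt n$, so
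\begin{equation}\label{eq:novikoff}
n\le K^2|\theta^*|^2/\gamma^2.
\end{equation}

When the budgets and the rule selecting $\vec v$ are known, the algorithm of \cite{ABBN,SHGK} keeps $\w\ge0$ and publishes $(\w,H(\w))$. It updates with $\xi=\x$ after rejecting a positive agent and with $\xi=\vec v-\x$ after accepting a negative one, and then resets negative entries of $\w$ to zero. The reset does not increase $|\w|$ or decrease $\ws\cdot\w$. So \eqref{eq:novikoff} applies with $K=2R$, and there are at most $4\kappa^2$ mistakes in every dimension.

\subsection{Uninformative Mistakes under Unknown Costs}\label{sec:example}

\begin{example}\label{ex:two}
Consider two scenarios in the plane. In the first, the unnormalized separator is $(3,1)$ and the budgets are $(1,\frac12)$. In the second, they are $(1,3)$ and $(\frac12,1)$. Suppose the learner publishes the average $\w=(2,2)$. The best move is $\e_1$ in the first scenario and $\e_2$ in the second. In both, it adds $2$ to the published score and $3$ to the true score.

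The point $\vec P=(\frac1{12},\frac1{12})$ has true score $\frac13$ in both scenarios. If $\tau>\frac73$, a positive agent at $\vec P$ is rejected. If $\tau\le-\frac13$, a negative agent at $-\vec P$ is accepted. For the remaining thresholds, the boundary point $\x=(\frac\tau4,\frac\tau4)$ is reported by a negative agent of true score $\tau-3$. This agent comes from $\x-\e_1$ in the first scenario and from $\x-\e_2$ in the second. So every threshold admits a mistake that looks the same in both scenarios.
\end{example}

Here the learner can simply try each separator. With many scenarios, it can also try mixtures that favor half of them, in the hope of running a binary search. Section~\ref{sec:lower} rules this out.

\section{An Algorithm for Unknown Weighted $\ell_1$ Costs}\label{sec:upper}

In this section, we avoid asking how an accepted agent moved. Let $i^*$ be a feature of largest gain. By Observation~\ref{obs:mistake}, the classifier $(\ws,g_{i^*})$ rejects every report of a negative agent with margin $\gamma$, so these reports can be used as they are. We modify the positive agents instead, by pushing them along $\e_{i^*}$. This direction is the same in all rounds, so it has to be guessed only once.

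\paragraph{Overview of Algorithm~\ref{alg:main}.}
The algorithm keeps one Perceptron for each guess of $i^*$. One copy is active at a time. When it makes a mistake, it is updated with the surrogate below and the next copy takes over.

\begin{definition}[surrogate for feature $i$]\label{def:surrogate}
Suppose $(\w,\tau)$ makes a mistake on $(\x,y)$. If $y=-1$, let $\tilde\x=\x$. If $y=+1$, let $\tilde\x=\x+a\e_i$, where $a$ is the largest number in $[0,R]$ with $\w\cdot(\x+a\e_i)\le\tau$.
\end{definition}

\begin{algorithm}[ht]
$\theta_1,\dots,\theta_d\leftarrow 0\in\mathbb{R}^{d+1}$, $i\leftarrow1$\;
\While{agents are arriving}{
write $\theta_i=(\w,\tau/R)$ and publish $(\w,\tau)$ until it makes a mistake on some $(\x,y)$\;
$\theta_i\leftarrow\theta_i+y\,(\tilde\x,-R)$, where $\tilde\x$ is the surrogate for feature $i$\;
$i\leftarrow(i\bmod d)+1$\;
}
\caption{Round-robin Perceptron for unknown weighted $\ell_1$ costs}\label{alg:main}
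\end{algorithm}

\begin{lemma}\label{lem:surrogate}
The surrogate for feature $i$ satisfies $|\tilde\x|\le2R$ and $y(\w\cdot\tilde\x-\tau)\le0$. If $y=+1$ or $i=i^*$, it also satisfies $y(\ws\cdot\tilde\x-g_i)\ge\gamma$.
\end{lemma}
\begin{proof}
Let $y=+1$. By Observation~\ref{obs:mistake}, $\x=\z$ and $a\ge\alpha_i$. Thus $|\tilde\x|\le2R$ and $\ws\cdot\tilde\x-g_i=\ws\cdot\z+(a-\alpha_i)w_i^*\ge\gamma$, while $\w\cdot\tilde\x\le\tau$ by definition. Let $y=-1$. Then $\w\cdot\x\ge\tau$, and Observation~\ref{obs:mistake} gives $|\x|\le2R$ and $\ws\cdot\x\le g_{i^*}-\gamma$.
\end{proof}

\begin{theorem}\label{thm:upper}
Algorithm~\ref{alg:main} makes at most $11d\kappa^2$ mistakes.
\end{theorem}
\begin{proof}
Let $\theta^*=(\ws,g_{i^*}/R)$, so $|\theta^*|^2\le2$. By Lemma~\ref{lem:surrogate}, the updates of copy $i^*$ satisfy the conditions of \eqref{eq:novikoff} with $K^2=5R^2$. This copy therefore makes at most $10\kappa^2$ mistakes. Each other copy makes at most one mistake more than copy $i^*$.
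\end{proof}

\section{The Lower Bound}\label{sec:lower}

In this section, we show that Algorithm~\ref{alg:main} is optimal. We build a family of scenarios, extend Example~\ref{ex:two} to all mixtures of them, and then extend it to all classifiers. We have not tried to reduce the constants, which are large.

\subsection{The Scenarios}

Fix an integer $h\ge1$. Let $L$ be the smallest integer with $L\ge12$ and $2^L\ge6hL$, and put
\[
N=2^h,\qquad B=3\cdot2^L,\qquad Q=Q(h)=3B\sqrt{hL}.
\]
Then $L=O(\log2h)$, $B=O(h\log 2h)$, and $Q=O((h\log2h)^{3/2})$.

Take the complete binary tree of depth $h$. Each node owns one coordinate called its \emph{tag} and an ordered list of coordinates called its \emph{rungs}. A rung $c$ has a \emph{step} and a \emph{penalty} $D(c)$.
\begin{itemize}
\item[-] The root has one rung, with step $0$ and penalty $B$.
\item[-] A node of depth $1,\dots,h-L$ is \emph{long}. It has $L$ rungs, and the $\ell$th has step $4$ and penalty $3\cdot2^\ell$.
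\item[-] Every other node is \emph{short}. It has one rung, with step $4\cdot2^{L/2}$ and penalty $6\cdot2^{L/2}$.
\end{itemize}
The doubling penalties will handle mixtures at every degree of imbalance between two siblings. The short nodes keep the number of coordinates linear in $N$. There are at most $L2^{h-L+1}\le N$ rungs in long nodes, fewer than $2N$ other rungs, and fewer than $2N$ tags. So there are at most $5N$ \emph{tree coordinates}.

The rungs on a root-to-leaf path are ordered from the root down. The \emph{height} $U(c)$ of a rung is $B$ plus the sum of the steps of $c$ and all rungs before it.

\begin{observation}\label{obs:rungs}
The rungs have the following properties.
\begin{enumerate}
\item[(a)] $B\le U(c)\le3B/2$ and $1\le D(c)\le B$.
\item[(b)] If $c$ belongs to a node whose parent has last rung $c_0$, then $U(c)-U(c_0)\le\frac23D(c)$.
\item[(c)] If $c$ is the last rung of a node and $c'$ is the first rung of a child, with step $\Delta$, then $D(c')=\frac32\Delta$ and $\Delta D(c)\ge4B$.
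\end{enumerate}
For (a), the long nodes on a path contribute at most $4hL\le B/4$ to the height. The short nodes contribute at most $4L2^{L/2}$, which is at most $B/4$ since $L\ge12$. Part (b) is the inequality $4\ell\le2\cdot2^\ell$ for long nodes and an equality for short ones. In (c), either $D(c)=B$ and $\Delta\ge4$, or both nodes are short and $\Delta D(c)=8B$.
\end{observation}

For each leaf $k$, define a vector $\vec u_k\ge0$ supported on the tree coordinates. A leaf counts as lying under itself. At a rung $c$ of a node $\nu$, let
\[
\vec u_k(c)=\begin{cases}
U(c),&\text{if $k$ is under $\nu$;}\\
U(c)-D(c),&\text{if $k$ is under the sibling of $\nu$;}\\
0,&\text{otherwise.}
\end{cases}
\]
At the tag of $\nu$, the entry is $B$ if $k$ is under $\nu$ and $0$ otherwise. There are at most $2hL+h+2\le3hL$ nonzero entries, so $|\vec u_k|\le Q$.

Now suppose that $d$, $\kappa$, and an integer $m\ge1$ satisfy
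\begin{equation}\label{eq:params}
5N+2m\le d,\qquad m\le\kappa^2/16,\qquad\kappa\ge3240\,Q.
\end{equation}
We fix the scale by setting
\[
\mu=\frac1{36},\qquad\gamma=\frac{\mu}{2Q},\qquad R=\kappa\gamma\ge45,\qquad\sigma=\frac{2\mu}{R}.
\]
The coordinates outside the tree are \emph{spare}. Choose $m$ disjoint pairs of them. A \emph{secret} is a vector $\vec s$ that equals $\sigma$ on exactly one coordinate of each pair and is zero elsewhere. Thus $|\vec s|^2=16mQ^2/\kappa^2\le Q^2$.

\begin{definition}[scenario]
A scenario consists of a leaf $k$ and a secret $\vec s$. Its separator is $\ws=\W/|\W|$, where $\W=\vec u_k+\vec s$. Its budgets are $1$ on the rungs of the path to $k$ and $1/2$ on all other coordinates.
\end{definition}

Since $|\W|\le2Q$, an agent with $y\,\W\cdot\z\ge\mu$ satisfies the margin condition. We write $H_k(\w)$ and $I_k(\w)$ for $H(\w)$ and $I(\w)$ under the budgets of leaf $k$. Let $\vec f_\nu$ be $1/B$ times the coordinate vector of the tag of $\nu$, and let $\vec f=\vec f_{\rm root}$. In every scenario, $\W\cdot\vec f_\nu$ is $1$ if $k$ is under $\nu$ and $0$ otherwise. In particular $\W\cdot\vec f=1$.

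\subsection{Classifiers Close to a Mixture}\label{sec:mixture}

Throughout this subsection, $\lambda$ is a probability distribution on the leaves and $\wb=\sum_k\lambda_k\vec u_k$. We consider a vector $\w$ whose tree coordinates are $\wb+\vec r$, where
\begin{equation}\label{eq:close}
\rho:=|\vec r|<B/6\qquad\text{and}\qquad\|\w\|_\infty<5B/3.
\end{equation}

Let $\lambda(\nu)$ be the mass of the leaves under $\nu$. The \emph{heavy path} starts at the root and always moves to a child of largest mass. Let $k^\circ$ be its leaf. For a node $\nu$ on this path, let $p=\lambda(\nu)$, let $q$ be the mass of its sibling, and let $o=1-p-q$. For the root, $q=o=0$. Note that $q\le p$ and $q\le1/2$. At a rung $c$ of $\nu$, the mixture falls short of the height by the \emph{deficit}
\[
\delta(c):=U(c)-\bar w_c=o\,U(c)+q\,D(c)\ \ge\ (1-p)D(c).
\]
From now on, $c$ denotes the first rung of the heavy path at which $\w$ attains its maximum over the rungs of that path, and $\nu,p,q,o$ refer to its node. The first lemma says that $c$ has a noticeable deficit. The reason is that otherwise the next rung would have a larger weight.

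\begin{lemma}\label{lem:deficit}
$\delta(c)\ge\frac23(1-\lambda_{k^\circ})-2\rho$.
\end{lemma}
\begin{proof}
If $c$ is the last rung of the heavy path, then $\nu=k^\circ$ and $\delta(c)\ge(1-p)D(c)\ge1-\lambda_{k^\circ}$. Otherwise, let $c'$ be the next rung and $\Delta$ its step. From $w_{c'}\le w_c$ we get $\bar w_{c'}\le\bar w_c+2\rho$, that is,
\begin{equation}\label{eq:next}
\delta(c')\ge\delta(c)+\Delta-2\rho.
\end{equation}
Suppose $c'$ belongs to $\nu$. Then $\Delta=4$ and $\delta(c')=o(U(c)+4)+2qD(c)\le2\delta(c)$, so \eqref{eq:next} gives $\delta(c)\ge4-2\rho$.

Suppose $c'$ belongs to a child of $\nu$. By Observation~\ref{obs:rungs}(a) and (c), $\delta(c')\le\frac32B(1-p)+\frac34\Delta$. Together with \eqref{eq:next} and $\delta(c)\ge0$, this gives $1-p\ge\Delta/(6B)-4\rho/(3B)$. Therefore
\[
\delta(c)\ge(1-p)D(c)\ge\frac{\Delta D(c)}{6B}-\frac{4\rho}3\ge\frac23-2\rho.\qedhere
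\]
\end{proof}

The next lemma turns the deficit into the effect seen in Example~\ref{ex:two}.

\begin{lemma}\label{lem:excess}
There is a vector $\vec X_0$ with $|\vec X_0|\le2$ such that, in every scenario $(k,\vec s)$ and for every best move $\vec v$,
\[
\W\cdot\vec X_0\le\W\cdot\vec v\qquad\text{and}\qquad
\w\cdot\vec X_0\ge H_k(\w)+\frac{1-\lambda_{k^\circ}}9-\frac{19}{3}\rho.
\]
\end{lemma}
\begin{proof}
The proof has four steps. First, we locate the manipulated features. By \eqref{eq:close}, the root rung, which has budget $1$, has weight at least $B-\rho>5B/6$. A coordinate with budget $1/2$ has $\alpha_i|w_i|<5B/6$. A rung with $w_i\le0$ has $|w_i|\le\rho$. So $I_k(\w)$ consists of rungs of positive weight on the path to $k$, and $\W\cdot\vec v$ is an average of their heights.

Second, we show that
\begin{equation}\label{eq:reach}
H_k(\w)\le\bar w_c+3\rho.
\end{equation}
Among all rungs, $\wb$ is maximized on the heavy path. Indeed, consider a rung of a node off the path. If the sibling of this node is on the path, then the corresponding rung of the sibling has the same height and penalty, and the penalty is applied to no more mass. If not, the parent of the node is off the path and has mass at most $1/2$. The entry of $\wb$ is then at most $3B/4$, less than the entry $B$ at the root rung. So for every rung $i$ there is a rung $j$ on the heavy path with $w_i\le\bar w_j+\rho\le w_j+2\rho\le w_c+2\rho\le\bar w_c+3\rho$.

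Third, we define $\vec X_0$. If $\nu$ is the root, take $\vec X_0=B\vec f$. Then $\W\cdot\vec X_0=B\le\W\cdot\vec v$, because all heights are at least $B$. Otherwise, let $\nu'$ be the sibling of $\nu$, let $c_0$ be the last rung of their parent, and put
\[
b=(1-o)U(c_0)-2\rho,\qquad\vec X_0=B\vec f+(U(c)-B)\vec f_\nu+(b-B)\vec f_{\nu'}.
\]
Since $-B/3\le b\le3B/2$, we have $|\vec X_0|^2\le1+\frac14+\frac{16}9<4$. We check that every $i\in I_k(\w)$ has $U(i)\ge\W\cdot\vec X_0$, which gives the first inequality of the lemma.
\begin{itemize}
\item[-] If $k$ is under $\nu$, then $\W\cdot\vec X_0=U(c)$. The path to $k$ contains $c$, and every earlier rung has strictly smaller weight. So $U(i)\ge U(c)$.
\item[-] If $k$ is under $\nu'$, then $\W\cdot\vec X_0=b$. The path to $k$ contains $c_0$, and the node of $c_0$ has mass $1-o$. So $U(i)\ge\bar w_i\ge w_i-\rho\ge w_{c_0}-\rho\ge\bar w_{c_0}-2\rho\ge b$.
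\item[-] For every other $k$, $\W\cdot\vec X_0=B\le U(i)$.
\end{itemize}

Fourth, we bound $\w\cdot\vec X_0$ from below. If $\nu$ is not the root, then $\wb\cdot\vec X_0=pU(c)+qb+oB$ and $\bar w_c=pU(c)+q(U(c)-D(c))$. Using Observation~\ref{obs:rungs}(a), (b) and $q\le1/2$,
\begin{align*}
\wb\cdot\vec X_0-\bar w_c
&=q\big(D(c)-U(c)+U(c_0)\big)+o\big(B-qU(c_0)\big)-2q\rho\\
&\ge\frac{qD(c)}3+\frac{oB}4-\rho\ \ge\ \frac{\delta(c)}6-\rho.
\end{align*}
The final bound also holds if $\nu$ is the root, since then $\wb\cdot\vec X_0=\bar w_c$ and $\delta(c)=0$. As $\w\cdot\vec X_0\ge\wb\cdot\vec X_0-2\rho$, inequality \eqref{eq:reach} gives $\w\cdot\vec X_0\ge H_k(\w)+\delta(c)/6-6\rho$. Lemma~\ref{lem:deficit} completes the proof.
\end{proof}

\subsection{Arbitrary Classifiers}

For each $\w$ we now produce two points. In the scenarios of all leaves but one, the first is a positive agent, and the second has a true score low enough to be the report of a negative agent. Yet any threshold that the first can reach also accepts the second.

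\begin{lemma}\label{lem:witness}
For every $\w\in\mathbb{R}^d$ there are a leaf $k^\circ$ and vectors $\vec P,\vec X$ of norm at most $12$ with the following property. In every scenario $(k,\vec s)$ and for every best move $\vec v$, writing $G=\max\{0,\W\cdot\vec v\}$,
\[
\w\cdot\vec X\ge\w\cdot\vec P+H_k(\w),\qquad
\W\cdot\vec P\ge2\mu\,\mathbf 1[k\ne k^\circ],\qquad
\W\cdot\vec X\le G-2\mu\,\mathbf 1[k\ne k^\circ].
\]
\end{lemma}
\begin{proof}
Let $A=\|\w\|_\infty$, so that $H_k(\w)\le A$ and $|\w\cdot\vec f|\le A/B$. Project the tree part of $\w$ onto the convex cone generated by the vectors $\vec u_k$. This writes it as $\wb+\vec r$, where $\wb=\sum_k\lambda_k\vec u_k$ with $\lambda_k\ge0$, $\vec r\cdot\wb=0$, and $\vec r\cdot\vec u_k\le0$ for all $k$. Let $\rho=|\vec r|$ and $\hat{\vec r}=\vec r/\rho$, with $\hat{\vec r}=0$ if $\rho=0$. Then $\w\cdot\hat{\vec r}=\rho$, and $\W\cdot\hat{\vec r}\le0$ in every scenario.

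\smallskip\noindent\emph{Case 1: $|w_i|=A$ for a spare coordinate $i$.}
Take any $k^\circ$, $\vec P=2\mu\vec f$, and $\vec X=2\sgn(w_i)\e_i-3\mu\vec f$. Then $\W\cdot\vec P=2\mu$ and $\W\cdot\vec X\le2\sigma-3\mu\le-2\mu$. Also $\w\cdot(\vec X-\vec P)\ge2A-5\mu A/B\ge A$.

\smallskip\noindent\emph{Case 2: $\rho\ge A/10$.}
Take any $k^\circ$, $\vec P=2\mu\vec f$, and $\vec X=11\hat{\vec r}-2\mu\vec f$. Then $\W\cdot\vec P=2\mu$ and $\W\cdot\vec X\le-2\mu$. Also $\w\cdot(\vec X-\vec P)\ge\frac{11}{10}A-4\mu A/B\ge A$.

\smallskip\noindent\emph{Case 3: $A$ is attained on a tree coordinate and $\rho<A/10$.}
Then $\wb\ne0$. The claim is invariant under positive scaling of $\w$, so we may assume $\sum_k\lambda_k=1$. Now $10\rho<A\le3B/2+\rho$, which implies \eqref{eq:close}. Take $k^\circ$ and $\vec X_0$ from Section~\ref{sec:mixture}, and let
\[
\vec P=2\mu(\vec f-\vec f_{k^\circ}),\qquad\vec X=\vec X_0-\vec P+7\hat{\vec r}.
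\]
Then $|\vec P|\le1/6$ and $|\vec X|\le10$. We have $\W\cdot\vec P=2\mu\,\mathbf1[k\ne k^\circ]$, and Lemma~\ref{lem:excess} gives $\W\cdot\vec X\le G-\W\cdot\vec P$. Finally, $2\,\w\cdot\vec P\le4\mu(1-\lambda_{k^\circ})+\rho/3$ and $4\mu=1/9$. So Lemma~\ref{lem:excess} yields
\[
\w\cdot(\vec X-\vec P)=\w\cdot\vec X_0-2\,\w\cdot\vec P+7\rho\ge H_k(\w)-\frac{20}3\rho+7\rho\ge H_k(\w).\qedhere
\]
\end{proof}

\subsection{Putting Everything Together}

\begin{proposition}\label{pr:adversary}
If \eqref{eq:params} holds, then $M(d,\kappa)\ge Nm$.
\end{proposition}
\begin{proof}
Fix a deterministic learner. We generate $Nm$ rounds of mistakes without committing to a scenario, and then find a scenario and true features that explain them. Each leaf $k$ has its own secret $\vec s_k$, which we fix one pair at a time.

When the learner publishes $(\w,\tau)$, take $k^\circ,\vec P,\vec X$ from Lemma~\ref{lem:witness} and \emph{charge} the round to $k^\circ$. Suppose this is the $j$th round charged to $k^\circ$, and let $\{i,i'\}$ be pair number $\min\{j,m\}$. Let $\vec Y=\pm\frac R2(\e_i-\e_{i'})$, with the sign chosen so that $\w\cdot\vec Y\ge0$. In every scenario $\W\cdot\vec Y=\pm\mu$. If $j\le m$, fix $\vec s_{k^\circ}$ on this pair so that $\vec s_{k^\circ}\cdot\vec Y=-\mu$. Then show the learner the first of the following that applies.
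\begin{enumerate}
\item If $\w\cdot(-\mu\vec f)\ge\tau$, show $\x=-\mu\vec f$ with label $-1$.
\item If $\w\cdot(\vec X+\vec Y)\ge\tau$, show, with label $-1$, the point $\x$ on the segment from $-\mu\vec f$ to $\vec X+\vec Y$ that has $\w\cdot\x=\tau$.
\item Otherwise, show $\x=\vec P-\vec Y$ with label $+1$.
\end{enumerate}

After $Nm$ rounds, some leaf $k$ has been charged at most $m$ times. Complete $\vec s_k$ arbitrarily and consider the scenario $(k,\vec s_k)$. In each round, let $\vec v$ be the best move used by its agents and $G=\max\{0,\W\cdot\vec v\}$. In every round,
\begin{equation}\label{eq:consistent}
\W\cdot(\vec P-\vec Y)\ge\mu\qquad\text{and}\qquad\W\cdot(\vec X+\vec Y)\le G-\mu.
\end{equation}
In rounds charged to $k$, this follows from Lemma~\ref{lem:witness} and $\W\cdot\vec Y=-\mu$. In the other rounds, it follows from Lemma~\ref{lem:witness} and $\W\cdot\vec Y\le\mu$.

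We now give the true features. In a round of type 1, let $\z=\x$. Then $\W\cdot\z=-\mu$, and the agent is accepted without moving.

In a round of type 2, both ends of the segment have score at most $G-\mu$ under $\W$, so $\W\cdot\x\le G-\mu$. If $G=0$, let $\z=\x$, and the agent is accepted without moving. If $G>0$, let $\z=\x-\vec v$. Then $H_k(\w)>0$ and $\w\cdot\z=\tau-H_k(\w)$, so the agent moves exactly to $\x$ and is accepted. Either way $\W\cdot\z\le-\mu$.

In a round of type 3, let $\z=\x$. Then $\W\cdot\z\ge\mu$ by \eqref{eq:consistent}, and
\[
\w\cdot\z+H_k(\w)\le\w\cdot\vec P+H_k(\w)\le\w\cdot\vec X\le\w\cdot(\vec X+\vec Y)<\tau.
\]
So the agent stays and is rejected.

In all rounds $|\z|\le12+R/\sqrt2+1\le R$, since $R\ge45$. These agents therefore form a legal input. The learner is deterministic, so on this input it publishes the same classifiers and makes $Nm$ mistakes.
\end{proof}

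\begin{theorem}\label{thm:lower}
There are absolute constants $\beta,\kappa_0>0$ such that, for all $d\ge20$ and $\kappa\ge\kappa_0$,
\[
M(d,\kappa)\ \ge\ \beta\cdot\min\big\{d,\ 2^{\beta\kappa^{2/3}/\log\kappa}\big\}\cdot\min\{d,\kappa^2\}.
\]
This holds even if the learner is told a number $\alpha$ such that every budget is $\alpha$ or $\alpha/2$.
\end{theorem}
\begin{proof}
Let $\kappa_0=3240\,Q(1)$ and $m=\lfloor\min\{d/4,\kappa^2/16\}\rfloor$. Let $h\ge1$ be the largest integer with $10\cdot2^h\le d$ and $3240\,Q(h)\le\kappa$. Then \eqref{eq:params} holds. Since $Q(h)=O((h\log2h)^{3/2})$, maximality implies that $2^h>d/20$ or $h=\Omega(\kappa^{2/3}/\log\kappa)$. Now apply Proposition~\ref{pr:adversary}, whose scenarios use only the budgets $1$ and $1/2$.
\end{proof}

Combining Theorems~\ref{thm:upper} and~\ref{thm:lower} gives the optimal mistake bound.

\begin{corollary}\label{cor:tight}
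There is an absolute constant $C$ such that $M(d,\kappa)=\Theta(d\kappa^2)$ whenever $d\ge20$ and $C(\log d\log\log d)^{3/2}\le\kappa\le\sqrt d$.
\end{corollary}

\section{Very Large Margins}\label{sec:large}

In this section, we show that the exponent $3/2$ in Corollary~\ref{cor:tight} cannot be lowered. The algorithm serves only this purpose and is not computationally efficient. We scale so that $R=1$ and $\gamma=1/\kappa$. Then $g_i\le\min\{\alpha_i,w_i^*\}$. Call a feature \emph{harmful} if $g_i\ge\gamma/4$, and let $E^*$ be the set of harmful features. Since $|\ws|=1$, there are at most $16\kappa^2$ of them.

\paragraph{Overview of Algorithm~\ref{alg:large}.}
The algorithm uses two procedures, each of which returns a short list of features after a bounded number of mistakes. If a procedure never returns, then the learner has stopped making mistakes. The list returned by \textsc{Seed} contains a harmful feature. If $i$ is harmful, the list returned by \textsc{Climb}$(i)$ contains a feature whose gain is larger by at least $\gamma/4$. A unit vector has room for only $O(\kappa^{2/3})$ such increases.

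\begin{algorithm}[ht]
$S_1\leftarrow\textsc{Seed}$\;
\For{$n=1,2,\dots$}{
run \textsc{Climb}$(i)$ for each $i\in S_n$ in turn, and let $S_{n+1}$ be the union of the returned lists\;
}
\caption{Search through features of increasing gain}\label{alg:large}
\end{algorithm}

Both procedures use projected updates. Let $\mathcal B=\{(\w,\tau):|\w|\le1,\ |\tau|\le1\}$. To \emph{update $\theta$ with $\xi$ in} a closed convex set $\mathcal C\subseteq\mathcal B$ means to replace $\theta\in\mathcal C$ by the point of $\mathcal C$ nearest to $\theta+\frac\gamma{36}\xi$. Let $M_0=\lfloor1152\kappa^2\rfloor+1$.

\begin{lemma}\label{lem:projected}
Let $\theta^*\in\mathcal C$. If every update has $|\xi|\le3$ and $(\theta^*-\theta)\cdot\xi\ge\gamma/4$, then there are fewer than $M_0$ updates.
\end{lemma}
\begin{proof}
Initially $|\theta-\theta^*|^2\le8$. Projection does not increase the distance to $\theta^*$, so each update lowers this quantity by at least $2\cdot\frac\gamma{36}\cdot\frac\gamma4-9(\frac\gamma{36})^2=\frac{\gamma^2}{144}$.
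\end{proof}

\subsection{Finding a Feature of Larger Gain}

The procedure \textsc{Climb}$(i)$ maintains and publishes a classifier $\theta=(\w,\tau)$ in $\mathcal C_i=\{(\w,\tau)\in\mathcal B:w_i\ge\gamma/4\}$, starting from $(\frac\gamma4\e_i,0)$. On each mistake it updates $\theta$ in $\mathcal C_i$ with $\xi=y(\tilde\x,-1)$, where $\tilde\x$ is the surrogate for feature $i$. After $M_0$ mistakes it returns every $j$ such that $|w_j|\ge\gamma^2/16$ in some classifier that it published. The list has at most $256\kappa^4M_0$ entries.

\begin{lemma}\label{lem:climb}
If $i$ is harmful and \textsc{Climb}$(i)$ returns, then its list contains some $j$ with $g_j\ge g_i+\gamma/4$.
\end{lemma}
\begin{proof}
The point $\theta^*=(\ws,g_i)$ lies in $\mathcal C_i$. By Lemma~\ref{lem:surrogate}, every update has $|\xi|\le3$ and $\theta\cdot\xi\le0$. By Lemma~\ref{lem:projected}, some update has $\theta^*\cdot\xi<\gamma/4$. By Lemma~\ref{lem:surrogate} again, its agent is negative, so $\ws\cdot\x>g_i-\gamma/4$. Observation~\ref{obs:mistake} then gives $j\in I(\w)$ with $g_j>g_i+3\gamma/4$. This feature is listed, because $|w_j|\ge\alpha_j|w_j|\ge\alpha_iw_i\ge\gamma^2/16$.
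\end{proof}

\subsection{Finding a First Harmful Feature}

Before any harmful feature is known, the manipulated feature may have a tiny weight, so listing the large weights does not reveal it. We use negative weights instead, to make the agents move in a harmless direction. Call $\w$ \emph{safe} if no harmful $j\in I(\w)$ has $w_j>0$. In this subsection $\theta^*=(\ws,0)$, and for a mistake on $(\x,y)$ we put $\xi=y(\x,-1)$. By Observation~\ref{obs:mistake}, a mistake of $\theta=(\w,\tau)$ satisfies
\begin{equation}\label{eq:safe}
|\xi|\le3,\qquad\theta\cdot\xi\le0,\qquad\text{and, if $\w$ is safe,}\quad\theta^*\cdot\xi\ge3\gamma/4.
\end{equation}

The procedure \textsc{Seed} begins by publishing a classifier in $\mathcal B$ and updating it with $\xi$ in $\mathcal B$, until $M_0$ mistakes have been made. If $E^*$ is empty, every $\w$ is safe, and by Lemma~\ref{lem:projected} this phase never ends.

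Next, it creates an \emph{expert} for each nonempty set $E$ of at most $16\kappa^2$ features. The expert has a weight, initially $1$, and a point $\theta_E\in\mathcal B$, initially $0$. Put
\[
\eta=(\gamma^2/300)^2,\qquad\varepsilon=\eta\,(\gamma/300)^2,\qquad J=\big\lceil(M_0+16\kappa^2\ln d)/\varepsilon\big\rceil=O(\kappa^8\log d).
\]
Starting from an empty list, \textsc{Seed} repeats the following step $J$ times, or until no expert is left, and then returns the list.

Let $\bar\theta=(\wb,\bar\tau)$ be the weighted mean of the points $\theta_E$. Each expert $E$ \emph{names} a feature $i\in E$ with largest $|\bar w_i|$. Let $p_i$ be the fraction of the total weight that names $i$.
\begin{itemize}
\item[-] If some $p_i>\varepsilon$, add one such $i$ to the list and delete the experts that name it.
\item[-] Otherwise, choose a set $T$ of features as in Lemma~\ref{lem:sample} below. Let $w_i=-5\kappa|\bar w_i|$ for $i\in T$ and $w_i=\bar w_i$ for $i\notin T$. Publish $\theta=(\w,\bar\tau)$ until it makes a mistake. For each expert that names a feature in $T$ and has $\theta_E\cdot\xi\le\gamma/2$, update $\theta_E$ with $\xi$ in $\mathcal B$ and halve its weight.
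\end{itemize}

\begin{lemma}\label{lem:sample}
If all $p_i\le\varepsilon$, there is a set $T$ such that $\sum_{i\in T}p_i\ge\eta/2$, $\sum_{i\in T}\bar w_i^2\le4\eta$, and the weighted mean $\theta_T$ of the experts naming a feature in $T$ satisfies $|\theta_T-\bar\theta|\le\gamma/25$.
\end{lemma}
\begin{proof}
Put each feature in $T$ independently with probability $\eta$. The sum $\sum_{i\in T}p_i$ has mean $\eta$ and variance at most $\eta\varepsilon$. So the first condition fails with probability at most $4\varepsilon/\eta<1/4$. By Markov's inequality, the second fails with probability at most $1/4$.

Let $\vec a_i$ be the sum of $\theta_E-\bar\theta$ over the experts naming $i$, each multiplied by its fraction of the total weight. Then $\sum_i\vec a_i=0$ and $|\vec a_i|\le3p_i$, so $\mathbb E\,|\sum_{i\in T}\vec a_i|^2\le9\eta\varepsilon$. Hence $|\sum_{i\in T}\vec a_i|\le6\sqrt{\eta\varepsilon}$ fails with probability at most $1/4$. Some $T$ avoids all three failures, and for it $|\theta_T-\bar\theta|\le6\sqrt{\eta\varepsilon}/(\eta/2)=\gamma/25$.
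\end{proof}

The learner can find such a set by exhaustive search, so \textsc{Seed} is deterministic.

\begin{lemma}\label{lem:seed}
\textsc{Seed} makes at most $M_0+J$ mistakes. If it returns, its list has at most $J$ entries and contains a harmful feature.
\end{lemma}
\begin{proof}
The two counts are immediate. If \textsc{Seed} returns, then $E^*$ is nonempty and is one of the experts. It suffices to show that $E^*$ is deleted, since the feature it names at that moment is harmful and is listed.

First, we show that each step removes at least an $\varepsilon$ fraction of the total weight. This is clear for deletions. In a step with a mistake, $|\theta-\bar\theta|\le6\kappa\cdot2\sqrt\eta=\gamma/25$. So $|\theta-\theta_T|\le2\gamma/25$, and \eqref{eq:safe} gives $\theta_T\cdot\xi\le\gamma/4$. Among the experts naming a feature in $T$, let $\phi$ be the fraction of weight that is halved. Since $|\theta_E\cdot\xi|\le5$, we have $\gamma/4\ge(1-\phi)\gamma/2-5\phi$, so $\phi\ge\gamma/21$. The fraction of the total weight removed is thus at least $\eta\gamma/84\ge\varepsilon$. There are at most $d^{16\kappa^2}$ experts, so the final total weight is at most $d^{16\kappa^2}e^{-\varepsilon J}<2^{-M_0}$.

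Second, we show that $\w$ is safe whenever $E^*$ names a feature $i\in T$. Suppose a harmful $j$ has $w_j>0$. Then $j\notin T$, so $0<w_j=\bar w_j\le|\bar w_i|$. It follows that
\[
\alpha_i|w_i|\ge\frac\gamma4\cdot5\kappa|\bar w_i|>w_j\ge\alpha_jw_j,
\]
so $j\notin I(\w)$. By \eqref{eq:safe}, every update of $E^*$ therefore has $(\theta^*-\theta_{E^*})\cdot\xi\ge\gamma/4$. By Lemma~\ref{lem:projected}, its weight is halved fewer than $M_0$ times. If it were never deleted, its weight would exceed the final total weight.
\end{proof}

\subsection{The Mistake Bound}

\begin{theorem}\label{thm:large}
Algorithm~\ref{alg:large} makes at most $2^{O(\kappa^{2/3}\log\kappa)}\log d$ mistakes. In particular, $M(d,\kappa)\le d^{o(1)}$ when $\kappa=o((\log d/\log\log d)^{3/2})$.
\end{theorem}
\begin{proof}
Suppose the algorithm finishes computing $S_n$. By Lemmas~\ref{lem:climb} and~\ref{lem:seed}, there are features $i_1,\dots,i_n$ with $g_{i_1}\ge\gamma/4$ and $g_{i_{j+1}}\ge g_{i_j}+\gamma/4$. They are distinct, and $w^*_{i_j}\ge g_{i_j}\ge j\gamma/4$. Hence
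\[
1=|\ws|^2\ge\sum_{j=1}^n\frac{j^2\gamma^2}{16}\ge\frac{n^3\gamma^2}{48},
\]
which gives $n\le4\kappa^{2/3}$. The list $S_n$ has at most $J(256\kappa^4M_0)^{n-1}$ entries, and each call to \textsc{Climb} makes at most $M_0$ mistakes. So the total number of mistakes is at most
\[
M_0+J+M_0J\sum_{1\le n\le4\kappa^{2/3}}(256\kappa^4M_0)^{n-1}=2^{O(\kappa^{2/3}\log\kappa)}\log d.\qedhere
\]
\end{proof}

\section{Conclusions and Open Problems}\label{sec:conclusion}

The Strategic Perceptron extends to unknown weighted $\ell_1$ costs, but its mistake bound must grow by a factor of $d$. For deterministic learners with linear classifiers, running one Perceptron per feature is optimal up to a constant factor for $C(\log d\log\log d)^{3/2}\le\kappa\le\sqrt d$. Slightly below this range, the polynomial dependence on $d$ disappears.

Three questions remain. First, our bounds locate this transition only within a factor of $O((\log\log d)^3)$ in $\kappa$. Closing the gap amounts to finding the right exponent between $\kappa^{2/3}/\log\kappa$ and $\kappa^{2/3}\log\kappa$. Second, for $\kappa>\sqrt d$, Theorem~\ref{thm:lower} gives $\Omega(d^2)$, and we have not determined the dependence on $\kappa$. Third, the adversary of Section~\ref{sec:lower} uses both that it can predict the classifier and that the classifier is linear. It makes no claim about randomized learners, and we do not know whether a deterministic learner can avoid the factor of $d$ by publishing nonlinear rules.

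\end{document}
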